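\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,bm,natbib,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\head}[1]{\vspace{5pt}\noindent{\bf #1:}}
\newcommand{\step}[2]{\vspace{5pt}\noindent{\bf Step \##1:} {\it #2}}

\begin{document}

\title{Superalgebraic Convergence Rates for Posterior Expectations in Log-Normal Groundwater Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The error bounds for control functionals, multilevel Monte Carlo and quasi-Monte Carlo decay as a power of the computational cost, and the power is small when many parameters matter.
We show that no power law is intrinsic to a standard test problem for these methods: Darcy flow through a log-normal medium with Mat\'ern covariance of any smoothness $\nu>0$.
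In two space dimensions, posterior expectations given noisy point measurements of the head can be computed deterministically, to accuracy $2^{-L}$, in $\exp(L^{\gamma+o(1)})$ bit operations, where $\gamma<1$.
The same holds for prior moments of the head in three dimensions.
The error therefore decays faster than every power of the total cost, although the parameter is infinite-dimensional, the medium is rough and its contrast is unbounded.
The method builds polynomial control functionals that are too large to write down, and integrates them by Stein's identity along geometric separators.
\end{abstract}

\section{Introduction} \label{intro}

Our subject is the cost of computing
$$
\int f \, \mathrm{d}\Pi
$$
when $\Pi$ is the posterior distribution of a permeability field, given measurements of the flow through it \citep{Stuart}.
\cite{OCBG} analysed estimators based on Stein's method for integrals over $d$ parameters.
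They obtained an error of order $n^{-\frac12-\frac{a\wedge b}{d}+\epsilon}$ from $n$ samples at cost $O(n^3)$, where $a$ and $b$ measure the smoothness of the density and of $f$.
Their application was a groundwater model in the unit square, and there the curse of dimension was already visible with three or four parameters.
They concluded by calling for estimation strategies that escape this curse, and suggested that further structure in the problem should be used.

\head{Main Contribution}
We give such a strategy for the same flow problem, with infinitely many parameters.
The log-permeability is a Gaussian field with Mat\'ern covariance of smoothness $\nu>0$.
In the target of the computation the field is not truncated, the permeability is not bounded above or away from zero, and the differential equation is not discretised.
With every bit operation counted, we prove that
$$
\text{error for cost } T \quad = \quad O\left( \exp\left\{ -(\log T)^{\frac{1}{\gamma}-\epsilon} \right\} \right), \qquad \gamma := \max\left\{ \frac{11}{12}, \frac{D}{D+2\nu} \right\} < 1,
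$$
for each $\epsilon>0$, where $D$ is the dimension of physical space.
This is $o(T^{-s})$ for every $s$.
The bound holds for posterior expectations and the model evidence when $D=2$, and for prior moments when $D=2$ or $3$.
It concerns asymptotic complexity; the algorithm is not proposed for practical use.

\head{Control Functionals}
A control functional comes from a surrogate for the integrand whose integral is known through Stein's identity \citep{Assaraf,OGC}.
Ordinarily the coefficients of the surrogate are stored, so that the cost is at least their number.
However, only the integral of the surrogate is needed.
Our surrogates are polynomials in $2^{\Theta(L)}$ variables, so accurate that no Monte Carlo correction is required, and we integrate them in time $2^{o(L)}$.
We apply Stein's identity to the prior and treat the likelihood as part of the integrand.

\head{Technical Contribution}
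Two difficulties must be overcome.
The first is roughness, which makes all length scales down to $2^{-\Theta(L)}$ relevant.
We show that the $k$th moment of a local functional of a multiscale Gaussian field can be computed at a cost whose logarithm is roughly $k^{1-1/D}$.

The second is contrast.
At accuracy $2^{-L}$ one cannot ignore media of contrast $\exp(c\sqrt L)$, for which a Neumann series about a constant medium needs $\exp(c\sqrt L)$ terms.
We reduce the integral to $2^{o(L)}$ pieces, each localised around a piecewise linear background, and construct for each background a preconditioner whose quality and structure are unaffected by the contrast.
Apart from $o(L)$ global modes it couples only nearby regions at each scale.
Anticommuting variables make the logarithm of the cost linear, rather than quadratic, in the number of these modes.

\head{Relation to Other Acceleration Methods}
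For elliptic inverse problems, \cite{HSS} analysed accelerated Markov chain methods and \cite{SST} analysed multilevel and quasi-Monte Carlo ratio estimators.
\cite{Dick} obtained high algebraic rates, limited by the regularity and sparsity of the problem.
Recent work on rough or unbounded coefficients includes \cite{SteinHoang}, \cite{Pan} and \cite{Dung}.
All of these rates are algebraic, and we know of no published superalgebraic bound for a Mat\'ern medium with $D\ge2$.
Moment equations and perturbation series \citep{Schwab,Bonizzoni,Dolz} are closer in spirit, but are used at low order or small variance.

Several ideas are borrowed.
Approximation through a logarithmic number of Taylor coefficients follows \cite{Barvinok}.
Cutting where few points lie is how \cite{Zbarsky} counted self-avoiding walks in subexponential time.
The far-field expansions are those of the fast multipole method \citep{Greengard}, and integration scale by scale is standard in renormalisation \citep{Polchinski}.
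The cancellation of determinants is the supersymmetry device of \cite{Parisi}.
Our preconditioner combines \cite{BPX}, the low-rank estimates of \cite{Bebendorf} and spectral coarse spaces as in \cite{Galvis}.

\head{Outline}
Sec. \ref{methods} describes the construction and states the results.
Sec. \ref{discuss} lists what remains open.
All proofs are in Sec. \ref{supp}.

\section{Methods} \label{methods}

\subsection{Set-up and Notation}

Let $\Omega=(0,1)^D$ with $D\in\{2,3\}$.
Given a log-permeability $\xi$, the head $w$ is the weak solution of
$$
\nabla\cdot(e^{\xi}\nabla w)=0 \ \text{ in }\Omega, \qquad w=w_0:=x_1+x_D-2x_1x_D \ \text{ if } x_D\in\{0,1\},
$$
with zero flux through the other faces.
For $D=2$ this is the boundary value problem of \citet[][Sec. 3.2]{OCBG}.
The maximum principle gives $0\le w\le1$.
Fix rational points $x^{(1)},\dots,x^{(M)}\in\Omega$ and assume:
\begin{enumerate}
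\item[(A1)] Under the prior, $\xi$ is a centred Gaussian field with Mat\'ern covariance $K$. The variance, length scale and smoothness $\nu>0$ are rational.
\item[(A2)] The data are rational observations of some of the $w(x^{(i)})$, with independent Gaussian errors of positive rational variance.
\item[(A3)] The test function $f$ is a rational polynomial in the $w(x^{(i)})$ and the $\xi(x^{(i)})$.
\end{enumerate}
Write $\E$ for the prior expectation, $w^\mu:=\prod_i w(x^{(i)})^{\mu_i}$ and $\xi^\beta:=\prod_i\xi(x^{(i)})^{\beta_i}$.
The basic task is to compute $\E[\xi^\beta w^\mu]$ to within $2^{-L}$, where $\beta$ is fixed and
\begin{eqnarray}
|\mu|\le L \ \text{ if } D=2, \qquad |\mu|=O(1) \ \text{ if } D=3. \label{degree}
\end{eqnarray}
Constants $c,C>0$ may depend on the model but not on $L$, which is taken to be large.
The symbol $\tO$ hides powers of $\log L$, $\poly(L)$ means $L^{O(1)}$, and $\simeq$ means equality up to constant factors.
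We set $\alpha:=\min(\nu,\frac12)$ and
$$
j_1:=\lceil\tfrac2\alpha\log_2L\rceil,\qquad j_2:=j_1+\lceil\log_2L\rceil,\qquad \tau:=1/(j_1+1),
$$
$$
r:=\lceil L^{\frac{D}{D+2\alpha}}\log^5L\rceil,\qquad p:=\lceil L^{1/12}\rceil,\qquad P:=\lceil 12L/p\rceil .
$$

A \emph{cube of level $j$} is a dyadic subcube of $\Omega$ with side $2^{-j}$, and its corners are \emph{nodes} of level $j$.
Two levels $J_1<J$, both $O(L)$, are fixed in Lemma \ref{localise}.
Cubes of level $J$ are called \emph{cells} and are identified with their centres.
The level-$j$ triangulation is cut out by the hyperplanes $x_a\in2^{-j}\mathbb Z$ and $x_a-x_b\in2^{-j}\mathbb Z$.
These triangulations are nested.

\subsection{Control Functionals}

We use piecewise linear finite elements on the level-$J$ triangulation.
Let $\cE_x(u,v):=\int_x\nabla u\cdot\nabla v$ for a cell $x$.
Given cell values $\kappa$, the finite element solution for the form $\sum_x\kappa_x\cE_x$ has nodal values $w_0+v$, where $v$ vanishes on the Dirichlet faces and solves
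$$
A(\kappa)v=B(\kappa).
$$
Both $A$ and $B$ are linear in $\kappa$.
Let $\ell_i$ denote the mean over a level-$J_1$ cube $Q_i$ containing $x^{(i)}$, and put $O_i(\kappa):=\ell_i(w_0+v)$.
The form $\cE_x(u,u)$ is a positive combination of squared differences along the axis-parallel edges of $x$.
Thus the discrete maximum principle holds, and $0\le O_i(\kappa)\le1$ for all positive $\kappa$.
We write $\xi_h^\beta$ for $\xi^\beta$ with each point moved to the centre of a cell containing it.

\subsubsection{Localisation}

For a node $\lambda$, let $e_\lambda$ be its piecewise linear hat function on the first level at which it appears.
A \emph{background} is a function
$$
\xi_{\bm a}=\tau\sum_\lambda a_\lambda e_\lambda ,
$$
where $\lambda$ runs over the nodes of level $j_1$, the $a_\lambda$ are integers with $|a_\lambda|\le C\sqrt L/\tau$, and at most $r$ of them are non-zero.
Let $\xi_0$ be constant on each level-$j_2$ cube and equal to $\xi_{\bm a}$ at its centre, and put $\kappa_0:=e^{\xi_0}$.
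Then $\|\xi_0\|_\infty=\tO(\sqrt L)$, and $\xi_{\bm a}$ varies by at most 1 on each level-$j_2$ cube.

Fix two functions $\chi,\Psi$ on $\mathbb R$ that are of Gevrey class 2, locally constant outside a compact set and computable in polynomial time; the usual constructions from $e^{-1/x}$ suffice.
We require that $\chi\ge0$ is supported in $[-\frac34,\frac34]$ with $\sum_{a\in\mathbb Z}\chi(\cdot-a)=1$, that $\Psi=\exp$ on $[-3,3]$, and that $e^{-4}\le\Psi\le e^4$.

\begin{lemma} \label{localise}
For suitable $J_1,J=O(L)$ there is an explicit list of $\exp(\tO(r))$ pairs $(\bm a,q)$ such that
$$
\Big|\,\E[\xi^\beta w^\mu]-\sum_{(\bm a,q)}\E[f_{\bm a,q}]\,\Big|\le2^{-2L},\qquad f_{\bm a,q}:=\xi_h^\beta\; q\; O\big(\kappa_0\Psi(\xi-\xi_0)\big)^\mu .
$$
Here $\bm a$ defines a background and $q$ is a product of at most $2r$ factors $\chi(\bar\theta_\lambda/\tau-a_\lambda)$ or $\chi(\bar\theta_\lambda/\tau)-1$.
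Each $\bar\theta_\lambda$ is a linear combination of at most three cell values of $\xi$, with coefficients in $[-1,1]$.
\end{lemma}

\subsubsection{Approximation by Polynomials}

Let $g_{j,\lambda}$ be the piecewise \emph{multilinear} hat function of level $j$ at $\lambda$, viewed as a vector of level-$J$ nodal values.
Nodes on the Dirichlet faces are excluded unless stated otherwise.
The value $\kappa_0(\lambda)$ is defined by taking cubes to be half-open, except at the upper faces of $\Omega$.

\begin{lemma} \label{precondition}
For each background there is a symmetric matrix
\begin{eqnarray}
G=G_*+\sum_{j\le j_2}G_j+c_0\sum_{j_2<j\le J}\sum_\lambda\frac{2^{j(D-2)}}{\kappa_0(\lambda)}\,g_{j,\lambda}g_{j,\lambda}^\top \label{G}
\end{eqnarray}
with $cA(\kappa_0)^{-1}\preceq G\preceq e^{-4}A(\kappa_0)^{-1}$, where $c,c_0>0$ do not depend on the background.
The matrices $G_*$ and $G_j$ are sums of terms $uv^\top$ with $u,v\in\mathrm{span}\{g_{j_2,\lambda}\}$, and can be computed in time $\poly(L)$.
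There are $\tO(r)$ terms in $G_*$.
Each term of $G_j$ is supported in a set of diameter $O(2^{-j})$, and each level-$j$ cube meets $\tO(1)$ such terms.
\end{lemma}

Now define
\begin{eqnarray}
v(t):=t\,\big[I-t(I-GA(\kappa))\big]^{-1}GB(\kappa),\qquad O_i(t):=\ell_i(w_0+v(t)), \label{vt}
\end{eqnarray}
so that $O_i(1)=O_i(\kappa)$.
Let $\mathcal T(\kappa)$ be the sum of the coefficients of $t^0,\dots,t^k$ in $O(t)^\mu$.
Our surrogate is
$$
f_L:=\xi_h^\beta\;\tilde q\;\mathcal T\big(\kappa_0\tilde\Psi(\xi-\xi_0)\big),
$$
where the tildes indicate that $\chi$ and $\Psi$ have been replaced by polynomials.

\begin{lemma} \label{surrogate}
One can take $k=\tO(L^{3/2})$ if $D=2$, and $k=O(L)$ if $D=3$, so that $f_L$ is a polynomial of degree at most $L^9$ in the cell values of $\xi$, and
\begin{eqnarray}
|f_L(\xi)-f_{\bm a,q}(\xi)|\le2^{-3L},\qquad |f_L(\xi+\eta)|\le2^{2L} \label{bounds}
\end{eqnarray}
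for all real $\xi$ with $\|\xi\|_\infty\le L^5$ and all complex $\eta$ with $\|\eta\|_\infty\le2^{-p/4}$.
\end{lemma}
\noindent Here, and in Lemma \ref{covariance}, norms are taken over the cells.

\subsection{Stein Operator} \label{stein}

Stein's identity for the prior reads $\E[\xi(x)F]=\sum_{x'}K(x-x')\,\E[\partial F/\partial\xi(x')]$.
Applied repeatedly to a polynomial $F$, it expresses $F$ as a control functional plus the constant
$$
\E[F]=(e^\Delta F)(0),\qquad \Delta=\frac12\sum_{x,x'}K(x-x')\frac{\partial^2}{\partial\xi(x)\,\partial\xi(x')} .
$$
We need to evaluate such expressions for a wider class of operators $\Delta$.

Let each cell $x$ carry a fixed number of variables $\Phi_a(x)$, each either even (commuting) or odd (anticommuting).
A \emph{direction} $u$ is a vector indexed by the variables of one parity, and $\partial_u:=\sum_{x,a}u_a(x)\,\partial/\partial\Phi_a(x)$, with left derivatives.
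Its entries may be polynomials in a formal variable $z$.

Each cube has a list of directions supported on it, called its \emph{shapes}.
For a cube $Q$ of level $j$ and centre $x_Q$, the list contains the monomials $(2^j(x-x_Q))^m1_Q(x)$ with $|m|\le L^2$, placed in any one component.
Those with $|m|>p$ are multiplied by $z$ and called \emph{high}.
Cubes of level below $j_2$ may have $\tO(1)$ further shapes.
We require that the restriction of a shape to a subcube is a $\mathbb Q[z]$-linear combination of the shapes of that subcube; for monomials this is automatic.

Consider an operator $\Delta=\Delta_*+\sum_{j=0}^J\Delta_j$, and write $\Delta_{\ge j}:=\sum_{i\ge j}\Delta_i$.
For each cell let $\cV_x$ be an even polynomial in $\Phi(x)$ of degree $\poly(L)$, depending linearly on $\tO(r)$ formal parameters.
A \emph{frame} of level $j$ is a closed cube of side $2^{1-j}$ made of level-$j$ cubes.
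We assume the following, where $u$ and $v$ always have equal parity:
\begin{enumerate}
\item[(H1)] $\Delta_j$ is a linear combination of terms $\partial_u\partial_v$, where $u,v$ are shapes of level-$j$ cubes $Q,Q'$ with $\mathrm{diam}(Q\cup Q')\le\Lambda2^{-j}$. Here $\Lambda$ is a fixed integer.
\item[(H2)] $\Delta_*$ is a sum of $\tO(r)$ terms $\partial_u\partial_v$, where $u,v$ are linear combinations of shapes of level $j_2$.
\item[(H3)] There are $\poly(L)$ \emph{marked} numbers, including all multiples of $2^{-j_2}$ in $[0,1]$, with this property. Slide a level-$j$ frame along an axis by a multiple of $2^{1-j}$, so that the moving coordinate never takes a marked value on the frame. Then the restrictions of $(\cV_x)$ and $\Delta_{\ge j}$ to the frame are simply translated.
\end{enumerate}
All coefficients are to be dyadic rationals, each available in time $\poly(L)$.

\begin{lemma} \label{integrate}
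Assume (H1-3).
Let $k\le\poly(L)$ and let $\Phi_0$ be a given combination of even shapes of level 0.
Then $\big(e^\Delta(\sum_x\cV_x)^k\big)(\Phi_0)$ can be computed exactly, modulo $z^{P+1}$, using
$$
\exp\left(\tO\big(p^Dk^{1-1/D}+r+P\big)\right)
$$
bit operations.
\end{lemma}

The Mat\'ern prior can be put into this form:

\begin{lemma} \label{covariance}
There is an operator $\Delta^\xi$ in the variables $\xi(x)$, with real coefficients, that satisfies (H1,3) and has no term $\Delta_*$, for which the following holds.
The sum of the coefficients of $z^0,\dots,z^P$ in $(e^{\Delta^\xi}f_L)(0)$ is within $2^{-3L}$ of $\E[f_L1_{\|\xi\|_\infty\le L^5}]$.
\end{lemma}

\subsection{Theoretical Results}

Recall that $\gamma=\max\{\frac{11}{12},\frac{D}{D+2\nu}\}$.

\subsubsection{The Case of the Prior}

\begin{theorem} \label{prior}
Let $D\in\{2,3\}$ and assume (A1).
For fixed $\beta$, and $\mu$ as in Eqn. \ref{degree}, a deterministic algorithm computes $\E[\xi^\beta w^\mu]$ to within $2^{-L}$ using $\exp(\tO(L^\gamma))$ bit operations.
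\end{theorem}
\noindent This covers, for example, the mean and variance of the head at a point of a three-dimensional aquifer with exponential covariance, which is the case $\nu=\frac12$.

\subsubsection{The Case of the Posterior}

In two dimensions Thm. \ref{prior} allows the degree to grow with $L$, which is enough to resolve the likelihood.

\begin{theorem} \label{posterior}
Let $D=2$ and assume (A1-3).
A deterministic algorithm computes the posterior expectation $\int f\,\mathrm d\Pi$, and the model evidence, to within $2^{-L}$ using $\exp(\tO(L^\gamma))$ bit operations.
\end{theorem}
\noindent Thus accuracy $\varepsilon$ costs $\varepsilon^{-o(1)}$.
This is asymptotically less than the cost of storing one realisation of the medium on a mesh of width $\varepsilon^c$, for any $c>0$.

\subsection{Commentary}

\head{On the Assumptions}
There is no smallness condition on the prior variance, and $\nu$ may be arbitrarily small.
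These quantities, the noise level and the number $M$ of points are fixed, and they enter the constants.
Unlike the estimators of \cite{OCBG}, the method needs the differential equation and the covariance themselves.
It therefore does not improve on their rate for a general density given as a black box.

\head{On the Results}
Thm. \ref{posterior} is not proved for $D=3$.
Resolving the likelihood takes about $L$ factors of the head, and our expansion spends about $\sqrt L$ orders on each of them to overcome the contrast.
This gives $k\approx L^{3/2}$ even for spatially averaged observations.
Then $k^{1-1/D}$ is $L^{3/4}$ when $D=2$, but it is $L$ when $D=3$.
The exponent $\frac{11}{12}$ has not been optimised.

\head{On an Extension}
Unbiasedness, which \cite{OCBG} emphasised, can be obtained by the randomisation of \cite{Rhee}.
Let $I_L$ be the output at accuracy $2^{-L}$ and let $\mathbb P[N=i]=2^{-i}$ for $i\ge1$.
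Then $I_L+2^N(I_{L+2N}-I_{L+2N-2})$ is unbiased, by telescoping.
Its error never exceeds $2^{2-L}$, and its expected cost is $\exp(\tO(L^\gamma))$ because $\gamma<1$.

\head{On Computation}
The hidden constants and logarithmic factors are very large.
We do not expect an advantage at any accuracy met in practice, and we report no experiments.

\section{Conclusion} \label{discuss}

For the log-normal groundwater model, the algebraic rates of sampling and cubature methods do not reflect the complexity of the integral itself.
Infinite dimension, roughness and unbounded contrast are together compatible with superalgebraic convergence in total cost.

Three questions remain:
(i) Does Thm. \ref{posterior} hold in three dimensions?
(ii) Does it hold for independent uniform Fourier coefficients with algebraic decay? The higher cumulants of such a prior are not local in space.
(iii) Can a low-order version of the construction serve as a useful control functional for sampled output?

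\section{Supplement} \label{supp}

\subsection{Additional Notation}

Two cubes of level $j$ are \emph{far} if their centres differ by more than $\Lambda_02^{-j}$ in the maximum norm, where $\Lambda_0$ is a large constant.
Children of far cubes are far.
Given a finest level, a pair is \emph{active} if it is far and its parents are not, or if it lies at the finest level and is not far.
The active pairs partition $\Omega\times\Omega$.
Each cube belongs to $O(1)$ of them, and an active pair of level $j$ has diameter $O(2^{-j})$.
We write $2Q$ and $3Q$ for closed concentric dilates of $Q$, intersected with $\bar\Omega$.

We use two standard properties of the Mat\'ern covariance.
Its spectral density is $O((1+|\omega|)^{-D-2\nu})$, and $K(y)=\int e^{-s\,y\cdot y}\,\pi(\mathrm ds)$ for a finite positive measure $\pi$ on $(0,\infty)$.
We also use the following results.

\begin{enumerate}
\item[(R1)] \citep{Ferone}. If $U$ is bounded and convex, $\kappa$ is log-concave and $\int_U\kappa v=0$, then $\int_U\kappa v^2\le\mathrm{diam}(U)^2\int_U\kappa|\nabla v|^2$.
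\item[(R2)] \citep{Oswald}. Let $U$ be a box made of $O(1)$ unit cubes. Let $v$ be continuous and piecewise multilinear on a dyadic refinement of $U$, and vanish on a given set of faces. Then $\|v\|_{H^1(U)}^2\simeq\min\sum_{j\ge1}\sum_\lambda2^{j(2-D)}c_{j,\lambda}^2$, uniformly in the refinement. The minimum is over representations $v=\sum c_{j,\lambda}g_{j,\lambda}$ by hat functions, up to that refinement, which vanish on those faces.
\item[(R3)] \citep[][Thm. 8.22]{GT}. If $\nabla\cdot(\kappa\nabla w)=0$ and $|w|\le1$ in a ball of radius $R$ about $y$, on which $\sup\kappa/\inf\kappa\le e$, then $|w(x)-w(y)|\le C(|x-y|/R)^c$ in that ball.
\end{enumerate}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{localise}]
There are three steps.

\step{1}{A good event.}
The level-$j_1$ interpolant of $\xi$ is $\sum_\lambda\theta_\lambda e_\lambda$.
At the corners of $\Omega$ we have $\theta_\lambda=\xi(\lambda)$.
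If $\lambda$ first appears at level $j\ge1$, then
$$
\theta_\lambda=\xi(\lambda)-\tfrac12\xi(\lambda+2^{-j}\epsilon)-\tfrac12\xi(\lambda-2^{-j}\epsilon),
$$
where $\epsilon\in\{0,1\}^D$ is the parity vector of $2^j\lambda$.
For a sum over nodes with the same $j$ and $\epsilon$,
$$
\mathrm{Var}\Big(\sum b_\lambda\theta_\lambda\Big)\le C\int\Big|\sum b_\lambda e^{\mathrm i\omega\cdot\lambda}\Big|^2\,\frac{\min(1,|2^{-j}\omega|^4)}{|\omega|^{D+2\alpha}}\,\mathrm d\omega .
$$
As $D+2\alpha\le4$, the fraction is at most $C2^{-j(D+2\alpha)}(1+2^{-j}|\omega|)^{-D-2\alpha}$.
Parseval's identity on each period cell then bounds the variance by $C4^{-\alpha j}\sum b_\lambda^2$.
The same bound follows without the restriction on $\epsilon$.

Call $\theta_\lambda$ \emph{large} if $|\theta_\lambda|>\tau/8$, and put $r'=\lceil L^{D/(D+2\alpha)}\log^3L\rceil$.
If $r'$ coefficients of level $j\le j_1$ are large, then some signed sum of $r'$ coefficients exceeds $r'\tau/8$.
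This has probability at most $\poly(L)^{r'}\exp(-cr'\tau^24^{\alpha j})$, which is below $\exp(-cL\log L)$ when $2^j\ge L^{1/(D+2\alpha)}$.
The remaining levels contain $O(L^{D/(D+2\alpha)})$ nodes in all.
By this and Fernique's theorem, the event
$$
\mathcal G:=\big[\,\|\xi\|_{C^{\alpha/2}}\le C\sqrt L\text{ and at most $r$ coefficients are large}\,\big]
$$
has probability at least $1-2^{-8L}$.

\step{2}{Discretisation error on $\mathcal G$.}
The field varies by at most 1 on the ball of radius $L^{-2/\alpha}$ about $x^{(i)}$.
So (R3) gives $|\ell_i(w)-w(x^{(i)})|\le2^{-5L}$ once $J_1$ is a large multiple of $L$.

Extend $u=w-w_0$ to a 2-periodic function, oddly in $x_D$ and evenly in the other variables, and extend $\xi$ evenly.
Then $\nabla\cdot(e^\xi(\nabla u+g))=0$ on the torus, where $g$ is the corresponding piecewise polynomial extension of $\nabla w_0$.
Subtract this equation from its translate by $y$ and test with $u(\cdot+y)-u$.
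This gives $\|\nabla u(\cdot+y)-\nabla u\|_2\le e^{C\sqrt L}|y|^{\alpha/2}$.

Put $h=2^{-J}$.
Mollifying $u$ with a radial kernel at scale $\sqrt h$ preserves its symmetries.
Interpolating the result yields a finite element function within $e^{C\sqrt L}h^{\alpha/4}$ of $u$ in $H^1$.
By Strang's lemma, the finite element solution with $\kappa_x=e^{\xi(x)}$ obeys a bound of the same form.
Once $J$ is a large multiple of $J_1$, we therefore have $|\xi_h^\beta O(e^\xi)^\mu-\xi^\beta w^\mu|\le2^{-3L}$ on $\mathcal G$.

\step{3}{A short partition of unity.}
Define $\bar\theta_\lambda$ like $\theta_\lambda$, with each node moved to the centre of an adjacent cell.
On $\mathcal G$ we have $|\bar\theta_\lambda-\theta_\lambda|\le\tau/8$.
For each background $\bm a$, and each set $S$ of at most $r$ nodes of level $j_1$ with $a_\lambda=0$, let
$$
q=\prod_{\lambda:\,a_\lambda\ne0}\chi(\bar\theta_\lambda/\tau-a_\lambda)\prod_{\lambda\in S}\big(\chi(\bar\theta_\lambda/\tau)-1\big).
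$$
This gives $\poly(L)^r\le2^L$ pairs.

On $\mathcal G$, every factor of $q$ vanishes unless its $\theta_\lambda$ is large.
The limits on $|S|$ and on $\bm a$ therefore remove no non-zero terms.
Hence the sum over $S$ is $\prod_\lambda\chi(\bar\theta_\lambda/\tau-a_\lambda)$, and these products sum to 1 over $\bm a$.
If such a product is non-zero then $|\theta_\lambda-\tau a_\lambda|\le\tau$ for all $\lambda$, so $\xi_{\bm a}$ is within $(j_1+1)\tau=1$ of the interpolant.
The interpolant is within 1 of $\xi$ by the choice of $j_1$.
Thus $\|\xi-\xi_0\|_\infty\le3$ and $\kappa_0\Psi(\xi-\xi_0)=e^\xi$.

It follows that $\sum f_{\bm a,q}=\xi_h^\beta O(e^\xi)^\mu$ on $\mathcal G$.
Since $|f_{\bm a,q}|\le|\xi_h^\beta|$ everywhere, the Cauchy--Schwarz inequality bounds the contribution of $\mathcal G^c$ by $C2^{-3L}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{precondition}]
Put $H=2^{-j_2}$.
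Let $A_H$ be the stiffness matrix for $\kappa_0$ on the level-$j_2$ triangulation, and let $\mathsf M$ be diagonal with entries $H^D\kappa_0(\lambda)$.
On any cube, the linear and multilinear interpolants of the corner values have comparable energies, so we may pass freely between them.
Also, $\kappa_0\simeq e^{\xi_{\bm a}}$, and $\kappa_0$ changes by a bounded factor between adjacent level-$j_2$ cubes.
It is enough to achieve $G\simeq A(\kappa_0)^{-1}$ with $c_0=1$ and then rescale.

\step{1}{Reduction to the coarse mesh.}
Suppose that the first two terms of Eqn. \ref{G} are the multilinear prolongation of a matrix $G_H\simeq A_H^{-1}$.
Then
$$
v^\top G^{-1}v=\min\Big\{v_H^\top G_H^{-1}v_H+\sum_{j>j_2}\sum_\lambda\kappa_0(\lambda)2^{j(2-D)}c_{j,\lambda}^2\ :\ v=v_H+\sum c_{j,\lambda}g_{j,\lambda}\Big\}.
$$
Applying (R2) to $v-v_H$ on each rescaled level-$j_2$ cube shows that every representation costs at least $c\,v^\top A(\kappa_0)v$.

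Conversely, let $v_H$ be the Cl\'ement interpolant of $v$.
On each level-$j_2$ cube $Q$ it satisfies
$$
H^{-2}\|v-v_H\|_{L^2(Q)}^2+\|\nabla v_H\|^2_{L^2(Q)}\le C\|\nabla v\|^2_{L^2(3Q)}.
$$
Split $v-v_H$ by multiplying its nodal values by the partition of unity $(g_{j_2,\lambda})$, with Dirichlet nodes included.
Apply (R2) to each piece on its rescaled support, multiply by $\kappa_0(\lambda)$ and sum.
This gives a representation of cost at most $C\,v^\top A(\kappa_0)v$.
It remains to construct $G_H$.

\step{2}{There are few small eigenvalues.}
Starting from $\Omega$, subdivide a cube whenever its interior meets the support of some $e_\lambda$ of finer level with $a_\lambda\ne0$.
The resulting partition $\mathcal P$ has $O(rj_1)$ cubes.
Any dyadic cube contained in a member of $\mathcal P$ consists of $D!$ simplices on which $\xi_{\bm a}$ is affine.
On these simplices (R1) applies to the weight $e^{\xi_{\bm a}}$, however steep it is.

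Requiring zero weighted mean on the simplices of $\mathcal P$ gives $v^\top\mathsf Mv\le Cv^\top A_Hv$ on a subspace of codimension at most $D!|\mathcal P|$.
Let $(\sigma_i,v_i)$ be the $\mathsf M$-orthonormal eigenpairs of $A_Hv=\sigma\mathsf Mv$, in increasing order.
Then $\sigma_i\ge c$ for $i>D!|\mathcal P|$, and so
\begin{eqnarray}
A_H^{-1}\simeq N+\sum_{i\le D!|\mathcal P|}\sigma_i^{-1}v_iv_i^\top,\qquad N:=(A_H+\mathsf M)^{-1}. \label{deflate}
\end{eqnarray}
The matrix $\hat N:=\mathsf M^{1/2}N\mathsf M^{1/2}$ satisfies $cH^2I\preceq\hat N\preceq I$.

\step{3}{The blocks of $\hat N$ have low numerical rank.}
Split $\hat N$ into blocks by the active pairs $(Q,Q')$, with finest level $j_2$.
Let $\rho$ be a large multiple of $\log L$ and let $l$ be the side of $Q$.
If $l\le\rho H$ the block has $O(\rho^D)$ rows.
Otherwise the pair is far.
In that case choose a weight $\omega$ that equals $e^\rho$ on $Q$ and 1 outside $2Q$, with $|\nabla\log\omega|\le C\rho/l$.

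Let $u=Ng$, with $g$ supported in $Q'$.
Since $A_H$ is a graph Laplacian, with edge weights $c_{\lambda\lambda'}\simeq H^{D-2}\kappa_0(\lambda)$,
$$
(\omega u)^\top A_H(\omega u)=(\omega^2u)^\top A_Hu+\sum_{\{\lambda,\lambda'\}}c_{\lambda\lambda'}(\omega_\lambda-\omega_{\lambda'})^2u_\lambda u_{\lambda'} .
$$
The first term on the right is at most $(\omega^2u)^\top g=u^\top g\le\|\mathsf M^{-1/2}g\|^2$.
The second is at most $C(\rho/l)^2Y$, where $Y:=\sum_{\lambda\in3Q}\mathsf M_{\lambda\lambda}(\omega u)_\lambda^2$.

Partition $3Q$ into dyadic cubes of side about $l/(C_1\rho)$.
Replace any of them that is not contained in a member of $\mathcal P$ by the members it contains.
Require the interpolant of $\omega u$ to have zero weighted mean on every simplex of these cubes.
This imposes $O(\rho^D+n_Q)$ linear conditions on $g$, where $n_Q$ counts the members of $\mathcal P$ inside $3Q$.
Under these conditions (R1) bounds the left side below by $c(C_1\rho/l)^2Y$.
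For a large constant $C_1$ we obtain
$$
e^{2\rho}\|1_Q\mathsf M^{1/2}u\|^2\le Y\le\|\mathsf M^{-1/2}g\|^2 .
$$
Hence only $O(\rho^D+n_Q)$ singular values of the block exceed $e^{-\rho}$.

\step{4}{Assembly.}
Truncate the singular value decomposition of each block at this rank, and symmetrise.
This changes $\hat N$ by at most $\poly(L)e^{-\rho}\ll H^2$ in norm, so Eqn. \ref{deflate} remains true.
Its modified right side is $G_H$.
From each block of level $j$, assign $O(\rho^D)$ terms to $G_j$ and the other $O(n_Q)$ to $G_*$.
The eigenvector terms also go to $G_*$.
A member of $\mathcal P$ is counted by $O(1)$ pairs on each level, so $G_*$ has $O(j_2|\mathcal P|)=\tO(r)$ terms.

All matrices involved have size $\poly(L)$, and $A_H$ and $\mathsf M$ have condition number $2^{O(L)}$.
Decompositions with backward error $2^{-\poly(L)}$ therefore suffice, and these take time $\poly(L)$.
\end{proof}

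\begin{proof}[Proof of Lemma \ref{surrogate}]
Let $\kappa=\kappa_0(b+b')$, where $b$ has entries in $[e^{-4},e^4]$ and $b'$ is complex with $\|b'\|_\infty\le\delta$.
By Lemma \ref{precondition}, $G^{1/2}A(\kappa_0b)G^{1/2}$ has spectrum in $[c,1]$, while $\|G^{1/2}A(\kappa_0b')G^{1/2}\|\le C\delta$.
For a small constant $\delta$ it follows that $\|I-G^{1/2}A(\kappa)G^{1/2}\|\le1-c$.
So $O_i(t)$ is holomorphic on $|t|\le1+c/2$, and there
$$
|O_i(t)|\le1+C\|G^{1/2}\ell_i\|\,\|G^{1/2}B(\kappa)\|\le Ce^{\|\xi_0\|_\infty}\max_{i'}\|\ell_{i'}\|_{(H^1)^*}=:\Theta .
$$
When $D=2$, the Poincar\'e inequality along the ancestors of $Q_i$ gives $\|\ell_i\|_{(H^1)^*}\le CJ_1$, so that $\log\Theta=\tO(\sqrt L)$.
When $D=3$ we have $\log\Theta=O(L)$.
By Cauchy's estimate,
$$
|\mathcal T(\kappa)-O(\kappa)^\mu|\le C\Theta^{|\mu|}(1+c/2)^{-k}\le2^{-4L}
$$
for some $k=O(L+|\mu|\log\Theta)$.
This is the stated order.

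Close to real media there is a much better bound than $\Theta$.
Suppose that $\|b'\|_\infty\le L^{-2}$, and consider
$$
\zeta\mapsto O_i\big(\kappa_0(b+\mathrm{Re}\,b'+\zeta L^2\,\mathrm{Im}\,b')\big),\qquad|\zeta|\le\delta/2 .
$$
This holomorphic function is bounded by $\Theta$.
On the real diameter it is bounded by 1, by the discrete maximum principle.
The two-constants theorem on the upper half-disc, applied at $\zeta=\mathrm iL^{-2}$, gives $|O_i(\kappa)|\le\Theta^{C/L^2}\le2$.
Thus $|\mathcal T(\kappa)|\le2^{L+1}$.

Jackson's theorem with $O(L)$ derivatives shows that $\chi$ and $\Psi$ are approximated to within $2^{-C_2L}$ on $[-R,R]$ by Chebyshev interpolants of degree $O(RL^2)$.
Take $R=\tO(L^5)$ large enough to contain all arguments that arise when $\|\xi\|_\infty\le L^5$.
As $\mathcal T$ has degree at most $k$, the degree of $f_L$ is $\tO((k+r)L^7)\le L^9$.
Replacing $\Psi$ by $\tilde\Psi$ changes $O_i$ by at most $C\Theta2^{-C_2L}$, so the first bound in Eqn. \ref{bounds} holds for a large constant $C_2$.
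Finally, Markov's inequality for derivatives shows that the shift $\eta$ changes each interpolant by at most $\poly(L)2^{-p/4}\le L^{-3}$.
Hence $|f_L(\xi+\eta)|\le\poly(L)\,2^{2r}2^{L+1}\le2^{2L}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{integrate}]
The $k$th power is a sum over configurations of $k$ points.
We reveal only enough about a configuration to find hyperplanes that avoid it.

\step{1}{Subproblems.}
A \emph{census} $\cC$ is a family of disjoint cubes $R$ with counts $n_R\ge1$, of total at most $k$.
Put
$$
F_\cC:=\prod_{R\in\cC}\frac1{n_R!}\Big(\sum_{x\in R}\cV_x\Big)^{n_R}.
$$
A census \emph{at stage $j$} has cubes of level at least $j$, all lying in some axis-parallel window of side $2^{-j}$.
For such a census we compute the polynomial
$$
Z_{j,\cC}(b):=\big(e^{\Delta_{\ge j}}F_\cC\big)\Big(\sum_ub_uu\Big)\quad\bmod z^{P+1}.
$$
Here $u$ runs over the shapes of the cubes in $\cC$ and, if $j<j_2$, over the directions that occur in $\Delta_*$.
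The variable $b_u$ has the parity of $u$.
By the chain rule, $\partial_u$ corresponds to $\partial/\partial b_u$.
So the required value is obtained from $k!\,Z_{0,\{(\Omega,k)\}}$ by applying $e^{\Delta_*}$ in the variables $b$ and evaluating.

\step{2}{Finding cuts.}
To \emph{subdivide} $R$ is to replace it by its children, distribute $n_R$ among them and discard the empty ones.
By the multinomial theorem, $F_\cC$ is the sum of $F_{\cC'}$ over the $\poly(L)$ outcomes $\cC'$.
Later subdivisions may depend on earlier outcomes, and the identity $F_\cC=\sum F_{\cC'}$ persists.

Let $W=2\Lambda(\lceil\log_2k\rceil+3)$, let $s_0=\lceil\log_2(8W)\rceil$, and suppose that $i_0:=j+s_0<J$.
First subdivide until all cubes have level at least $i_0$.
Fix a coordinate, and call the layers of the level-$i$ grid in that coordinate \emph{columns}.
Choose a slab $S_{i_0}$ of $W$ consecutive level-$i_0$ columns in the second quarter of the window.

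Suppose that we have a slab $S_i$ of level-$i$ columns in which all census cubes have level at least $i$.
Stop if it contains no census cube, or if $i=J$.
Otherwise:
\begin{enumerate}
\item[(a)] subdivide its census cubes of level $i$;
\item[(b)] trim $\Lambda$ columns from each side;
\item[(c)] let $S_{i+1}$ be the half of the remainder with the smaller total count.
\end{enumerate}
The new slab has $2\Lambda$ fewer columns than the old one, at its own level.
Its count is at most half as large, so the process stops within $\lceil\log_2k\rceil+1$ steps.
Cut along a grid hyperplane $\Gamma$ of the last slab that is at least $\Lambda$ columns from both sides.

A cube in $S_{i-1}\setminus S_i$ has level at least $i$ and lies at distance at least $\Lambda2^{-i}$ from $\Gamma$.
The same holds outside $S_{i_0}$ with $i=i_0$.
Therefore
\begin{eqnarray}
\mathrm{dist}(R,\Gamma)\ge\Lambda\,\mathrm{side}(R)\quad\text{for every census cube $R$ that is not a cell.} \label{graded}
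\end{eqnarray}
This property survives further subdivision.
The number of subdivisions made in $S_i$ is at most
$$
\min\big\{k2^{-(i-i_0)},\;W2^{(i-j)(D-1)}\big\}=\tO(k^{1-1/D}).
$$

Do this for the second and the third quarter in every coordinate.
The $2D$ cuts separate each outcome $\cC'$ into at most $3^D$ groups $\cC_m$, each of which is a census at stage $j+1$.
Along any branch there were $\tO(k^{1-1/D})$ subdivisions, and the cubes created have level at most $j+s$, where $s=O(\log L)$.

\step{3}{The recursion.}
All operators $\partial_u\partial_v$ are even and commute with each other.
Hence
\begin{eqnarray}
e^{\Delta_{\ge j}}F_{\cC'}=e^{\Delta^\times}\prod_me^{\Delta_{\ge j+1}}F_{\cC_m}, \label{recursion}
\end{eqnarray}
where $\Delta^\times$ consists of $\Delta_j$ and of those parts of $\Delta_{\ge j+1}$ whose two derivatives act on different groups.

We claim that $\Delta^\times$ involves only derivatives along shapes of the cubes in $\cC'$.
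For $\Delta_j$ this holds because these cubes have level at least $j$.
Next take a term of level $i$, on cubes $Q,Q'$, that links two groups.
Then $Q\cup Q'$ has points on both sides of some cut $\Gamma$.
By (H1), any census cube $R$ that it overlaps has $\mathrm{dist}(R,\Gamma)\le\Lambda2^{-i}$.
By Eqn. \ref{graded}, $R$ has level at least $i$, and so it is a subcube of $Q$ or $Q'$.
The restriction property of shapes now proves the claim.

Thus Eqn. \ref{recursion} determines $Z_{j,\cC'}$ by multiplying the $Z_{j+1,\cC_m}$ and applying a differential operator in $b$.
A linear substitution expresses the result in the variables of $\cC$, and summation over $\cC'$ gives $Z_{j,\cC}$.
The variables belonging to $\Delta_*$ are shared by the groups when $j+1<j_2$.
When $j+1=j_2$ they are introduced by a further substitution, using (H2).
At stage $J-s_0$ the window contains $\tO(1)$ cells, and we compute $Z_{j,\cC}$ from its definition.

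\step{4}{The cost.}
A cube is subdivided within $s$ stages of its creation, unless the recursion ends first.
So every census reached at stage $j$ has $\tO(k^{1-1/D})$ cubes, with levels between $j$ and $j+s$.
For $j\ge1$ it lies in a level-$j$ frame, within which each cube and each count has $\poly(L)$ possibilities.

By (H3), the frames of each level fall into $\poly(L)$ classes of translates with identical data.
Indeed, in each coordinate a frame either covers a marked number, or is classified by the gap between marked numbers that contains it and by the parity of its position.
We store each $Z_{j,\cC}$ under its stage, the class of its frame and the position of $\cC$ in that frame, and never recompute it.
Only $\exp(\tO(k^{1-1/D}))$ polynomials are then computed, each from $\exp(\tO(k^{1-1/D}))$ outcomes $\cC'$.

Each polynomial has degree $\poly(L)$ in $\poly(L)$ variables.
Of these, $\tO(p^Dk^{1-1/D}+r)$ do not belong to high shapes, the parameters included.
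High shapes are divisible by $z$, so no monomial has more than $P$ high factors.
The number of possible monomials is therefore $\exp(\tO(p^Dk^{1-1/D}+r+P))$.
Products and substitutions take time polynomial in this number if monomials with more than $P$ high factors are discarded as they arise.
This is legitimate because they span an ideal and are absent from the result.
The operator $\Delta^\times$ involves $\poly(L)$ terms, all of level at most $j+s$, and the series for $e^{\Delta^\times}$ ends after $\poly(L)$ terms.

Finally, by its definition each coefficient is a sum of $2^{\poly(L)}$ products of $\poly(L)$ dyadic inputs, divided by factorials of integers of size $\poly(L)$.
So all numbers have $\poly(L)$ bits.
\end{proof}

\begin{proof}[Proof of Lemma \ref{covariance}]
The mixture representation extends $K$ holomorphically to the complex ball of radius $|y|/3$ about any real $y\ne0$, where it is bounded by $K(0)$.
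On each far active pair $(Q,Q')$, with finest level $J$, expand $K(x-x')$ in the scaled monomials of $Q$ and $Q'$.
If $\Lambda_0$ is large, Cauchy's estimate shows that the coefficients of total degree $i$ have absolute sum at most $C4^{-i}$.
The other active pairs are pairs of cells and need only a constant term.

Discard the terms in which either monomial has degree above $L^2$, and replace the remaining monomials by the corresponding shapes.
Call the resulting kernel $K_z$, and put $\Delta^\xi=\frac12\sum K_z(x,x')\,\partial^2/\partial\xi(x)\partial\xi(x')$.
Stationarity and the definition of active pairs give (H1,3).

Write $K_z-K=\sum\delta_{uv}uv^\top$, where $u,v$ are scaled monomials, bounded by 1.
Fix a cell.
For $|z|\le2^{p/2}$, the terms that involve this cell have $\sum|\delta_{uv}|\le CJ2^{-p}$.
For $z=1$ the sum is at most $CJ4^{-L^2}$.
Using independent standard normal variables $N_{uv},N'_{uv}$, independent also of $\xi$, define
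$$
\eta:=\tfrac12\sum\sqrt{\delta_{uv}}\,\big[(u+v)N_{uv}+\mathrm i(u-v)N'_{uv}\big].
$$
Then $\E[(\varphi^\top\eta)^2]=\varphi^\top(K_z-K)\varphi$ for every $\varphi$.
By Wick's formula,
$$
\mathcal F(z):=(e^{\Delta^\xi}f_L)(0)=\E[f_L(\xi+\eta)] .
$$

There are $2^{O(L)}$ cells.
So the event that $\|\xi\|_\infty>L^5$ or $\|\eta\|_\infty>2^{-p/4}$ has probability at most $e^{-cL^{10}}$.
For $z=1$ this remains true with $2^{-L^2/2}$ in place of $2^{-p/4}$.
To bound $f_L$ at a general complex $\zeta$, restrict it to the real span of $\mathrm{Re}\,\zeta$ and $\mathrm{Im}\,\zeta$, and apply Chebyshev's growth bound in each of the two variables.
With Eqn. \ref{bounds} this gives
$$
|f_L(\zeta)|\le2^{2L}\big(C(1+\|\zeta\|_\infty/L^5)\big)^{2L^9}\le\exp\big(CL^9+2L^4\|\zeta\|_\infty\big).
$$
Hence $\E|f_L(\xi+\eta)|^2\le e^{CL^9}$, and the exceptional event contributes at most $e^{-cL^{10}}$ to $\mathcal F(z)$.

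It follows that $|\mathcal F(z)|\le2^{2L+1}$ for $|z|\le2^{p/2}$.
The coefficients beyond $z^P$ therefore sum to at most $2^{2L+1-pP/2}\le2^{1-4L}$ in absolute value.
At $z=1$, off the exceptional event, Cauchy's estimate gives $|f_L(\xi+\eta)-f_L(\xi)|\le2^{-L^2/3}$.
These bounds prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{prior}]
Lemmas \ref{localise}, \ref{surrogate} and \ref{covariance} reduce the task to computing $(e^{\Delta^\xi}f_L)(0)$ modulo $z^{P+1}$ for each pair $(\bm a,q)$.
The total error in this reduction is at most $2^{-2L}+\exp(\tO(r))2^{-3L}$, since the contribution of $\|\xi\|_\infty>L^5$ to $\E[f_{\bm a,q}]$ is negligible.
The factor $\xi_h^\beta\tilde q$ depends on a set $S$ of $O(r)$ cells.
We expand it into $\exp(\tO(r))$ monomials $\prod_{x\in S}\xi(x)^{m_x}$ and treat each separately.

\step{1}{Making the solution operator local.}
Give each cell, besides $\xi(x)$, its own copy of even variables $\phi,\bar\phi$ and odd variables $\psi,\bar\psi$ at each of its corners.
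Let $\partial_{\phi_\lambda}$ be the sum of the derivatives in all copies of $\phi$ at the node $\lambda$, and likewise for the other variables.
Put
$$
\Delta^G:=\sum_{\lambda,\lambda'}G_{\lambda\lambda'}\big(\partial_{\bar\phi_\lambda}\partial_{\phi_{\lambda'}}+\partial_{\bar\psi_\lambda}\partial_{\psi_{\lambda'}}\big).
$$
The Gaussian formulae for even and odd variables \citep[see][]{Brydges} state that, as formal power series,
\begin{eqnarray*}
e^{\Delta^G}\exp(-s\bar\phi^\top A\phi+s\bar\phi^\top B+\ell^\top\phi)\big|_0&=&\det(I+sGA)^{-1}\exp\big(s\,\ell^\top(G^{-1}+sA)^{-1}B\big),\\
e^{\Delta^G}\exp(-s\bar\psi^\top A\psi)\big|_0&=&\det(I+sGA).
\end{eqnarray*}
Let $\kappa_x=\kappa_0(x)\tilde\Psi(\xi(x)-\xi_0(x))$, and let $\ell_{i,x}$ be the contribution of the cell $x$ to $\ell_i$.
With parameters $s,\zeta_i,\zeta_x$, define
$$
\cV_x:=-s\kappa_x\big[\cE_x(\bar\phi,\phi)+\cE_x(\bar\psi,\psi)\big]+\sum_{i=1}^M\zeta_i\,\ell_{i,x}(\phi)+1_S(x)\,\zeta_x\,\xi(x)^{m_x}.
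$$
Evaluate $e^{\Delta^G}\exp(\sum_x\cV_x)$ at $\phi=w_0$ and $\bar\phi=\psi=\bar\psi=0$.
The determinants cancel.
If $s=t/(1-t)$, then $s(G^{-1}+sA)^{-1}B$ is the vector $v(t)$ of Eqn. \ref{vt}, so the value is
$$
\exp\Big(\sum_i\zeta_iO_i(t)+\sum_{x\in S}\zeta_x\,\xi(x)^{m_x}\Big).
$$
The coefficient of $\prod_i\zeta_i^{\mu_i}\prod_{x\in S}\zeta_x$ is $O(t)^\mu\prod_x\xi(x)^{m_x}/\mu!$, and we need it only to order $t^k$.
Since $\cV_x$ is linear in the parameters, it is enough to compute
$$
\Big(e^{\Delta^\xi+\Delta^G}\big(\textstyle\sum_x\cV_x\big)^{k'}\Big)(\Phi_0)\quad\bmod z^{P+1},\qquad k'\le k+|\mu|+|S|,
$$
where $\Phi_0$ has $\phi=w_0$ and all other variables zero.

\step{2}{Checking the hypotheses.}
On a level-$j$ cube, the value of $g_{j,\lambda}$ at a given corner of the cell $x$ is a multilinear polynomial in $x$.
So the last sum in Eqn. \ref{G} has the form (H1).
For the same reason $\Phi_0$ is a combination of shapes of level 0.
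As further shapes of a cube of level $j<j_2$, take the restrictions to it of the vectors occurring in $G_0,\dots,G_j$, in each of the four fields.
There are $\tO(1)$ of these, and on cubes of level $j_2$ they are multilinear.
So the restriction property holds, the $G_j$ satisfy (H1), and $G_*$ satisfies (H2).
Condition (H3) holds if we mark the multiples of $2^{-j_2}$ and the coordinates of the faces of the $Q_i$ and of the cells in $S$.

The remaining inputs are values of $\kappa_0^{\pm1}$, the coefficients of $\cE_x$, $\ell_{i,x}$, $\tilde\chi$ and $\tilde\Psi$, and Taylor coefficients of $K$.
Each can be computed to $\poly(L)$ bits in time $\poly(L)$; for $K$ one uses the series and the differential equation of the Bessel function.
The final output is a polynomial of degree $\poly(L)$ in the inputs.
The inputs, and the absolute sum of the coefficients of this polynomial, are at most $2^{\poly(L)}$.
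Rounding the inputs to $\poly(L)$ bits, identically for translates, therefore changes the output by less than $2^{-3L}$.

\step{3}{The total cost.}
We apply Lemma \ref{integrate} $\exp(\tO(r))$ times.
For $D=2$ we have $k'=\tO(L^{3/2})$ and $p^2k'^{1/2}=\tO(L^{11/12})$.
For $D=3$ we have $k'=O(L)$ and $p^3k'^{2/3}=O(L^{11/12})$.
Also $P=O(L^{11/12})$ and $r=\tO(L^\gamma)$.
The cost is thus $\exp(\tO(L^\gamma))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{posterior}]
The likelihood $\mathcal L$ is an entire function of $(w(x^{(i)}))_i\in[0,1]^M$, and it is bounded below on this cube by a positive constant.
Its Taylor coefficients at the origin can be computed in polynomial time.
They are absolutely summable, and those of degree above $L/2$ have absolute sum $O(2^{-L})$.
Up to an error $O(2^{-L})$, both $\E[\mathcal L]$ and $\E[f\mathcal L]$ are therefore linear combinations of $\poly(L)$ moments covered by Thm. \ref{prior}, with coefficients of bounded absolute sum.
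The first is the evidence, and $\int f\,\mathrm d\Pi=\E[f\mathcal L]/\E[\mathcal L]$.
Increasing $L$ by a constant completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Assaraf and Caffarel(1999)]{Assaraf} Assaraf, R. and Caffarel, M. (1999). Zero-variance principle for Monte Carlo algorithms. \emph{Phys. Rev. Lett.} 83, 4682--4685.

\bibitem[Barvinok(2016)]{Barvinok} Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.

\bibitem[Bebendorf and Hackbusch(2003)]{Bebendorf} Bebendorf, M. and Hackbusch, W. (2003). Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.} 95, 1--28.

\bibitem[Bonizzoni and Nobile(2014)]{Bonizzoni} Bonizzoni, F. and Nobile, F. (2014). Perturbation analysis for the Darcy problem with log-normal permeability. \emph{SIAM/ASA J. Uncertain. Quantif.} 2, 223--244.

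\bibitem[Bramble et~al.(1990)]{BPX} Bramble, J. H., Pasciak, J. E. and Xu, J. (1990). Parallel multilevel preconditioners. \emph{Math. Comp.} 55, 1--22.

\bibitem[Brydges et~al.(2009)]{Brydges} Brydges, D. C., Imbrie, J. Z. and Slade, G. (2009). Functional integral representations for self-avoiding walk. \emph{Probab. Surv.} 6, 34--61.

\bibitem[Dick et~al.(2017)]{Dick} Dick, J., Gantner, R. N., Le Gia, Q. T. and Schwab, C. (2017). Multilevel higher order quasi-Monte Carlo Bayesian estimation. \emph{Math. Models Methods Appl. Sci.} 27. arXiv:1611.08324.

\bibitem[D\"olz and Ebert(2025)]{Dolz} D\"olz, J. and Ebert, D. (2025). Local sensitivity analysis for Bayesian inverse problems. arXiv:2503.20526.

\bibitem[D\~ung et~al.(2026)]{Dung} D\~ung, D., L\^e, T. and Chernov, A. (2026). Local Gevrey regularity and quasi-Monte Carlo quadrature for PDEs parameterized on non-compact domains. arXiv:2606.30972.

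\bibitem[Ferone et~al.(2012)]{Ferone} Ferone, V., Nitsch, C. and Trombetti, C. (2012). A remark on optimal weighted Poincar\'e inequalities for convex domains. \emph{Rend. Lincei Mat. Appl.} 23, 467--475.

\bibitem[Galvis and Efendiev(2010)]{Galvis} Galvis, J. and Efendiev, Y. (2010). Domain decomposition preconditioners for multiscale flows in high-contrast media. \emph{Multiscale Model. Simul.} 8, 1461--1483.

\bibitem[Gilbarg and Trudinger(2001)]{GT} Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

\bibitem[Greengard and Rokhlin(1987)]{Greengard} Greengard, L. and Rokhlin, V. (1987). A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 325--348.

\bibitem[Hoang et~al.(2013)]{HSS} Hoang, V. H., Schwab, C. and Stuart, A. M. (2013). Complexity analysis of accelerated MCMC methods for Bayesian inversion. \emph{Inverse Problems} 29, 085010.

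\bibitem[Oates et~al.(2017)]{OGC} Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. B} 79, 695--718.

\bibitem[Oates et~al.(2019)]{OCBG} Oates, C. J., Cockayne, J., Briol, F.-X. and Girolami, M. (2019). Convergence rates for a class of estimators based on Stein's method. \emph{Bernoulli} 25, 1141--1159. arXiv:1603.03220.

\bibitem[Oswald(1994)]{Oswald} Oswald, P. (1994). \emph{Multilevel Finite Element Approximation}. Teubner.

\bibitem[Pan et~al.(2026)]{Pan} Pan, Z., Ouyang, D. and He, Z. (2026). Uncertainty quantification using importance-sampled quasi-Monte Carlo with dimension-independent convergence rates. arXiv:2603.00843.

\bibitem[Parisi and Sourlas(1980)]{Parisi} Parisi, G. and Sourlas, N. (1980). Self avoiding walk and supersymmetry. \emph{J. Physique Lett.} 41, 403--405.

\bibitem[Polchinski(1984)]{Polchinski} Polchinski, J. (1984). Renormalization and effective Lagrangians. \emph{Nuclear Phys. B} 231, 269--295.

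\bibitem[Rhee and Glynn(2015)]{Rhee} Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 1026--1043.

\bibitem[Scheichl et~al.(2017)]{SST} Scheichl, R., Stuart, A. M. and Teckentrup, A. L. (2017). Quasi-Monte Carlo and multilevel Monte Carlo methods for computing posterior expectations in elliptic inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 5, 493--518.

\bibitem[Schwab(2003)]{Schwab} Schwab, C. (2003). High dimensional finite elements for elliptic problems with multiple scales and stochastic data. arXiv:math/0305007.

\bibitem[Stein and Hoang(2023)]{SteinHoang} Stein, A. and Hoang, V. H. (2023). Multilevel Markov chain Monte Carlo for Bayesian elliptic inverse problems with Besov random tree priors. arXiv:2302.00678.

\bibitem[Stuart(2010)]{Stuart} Stuart, A. M. (2010). Inverse problems: a Bayesian perspective. \emph{Acta Numer.} 19, 451--559.

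\bibitem[Zbarsky(2019)]{Zbarsky} Zbarsky, S. (2019). Asymptotically faster algorithm for counting self-avoiding walks and self-avoiding polygons. arXiv:1903.04054.

\end{thebibliography}

\end{document}
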